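# A Two-Ninths Breakdown Threshold for Smoothed Least-Absolute Multidimensional Scaling, with Bounds for the Conditional Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many objects remain at bounded fitted distances from one another when a fraction $\alpha$ of the dissimilarities is replaced arbitrarily. For smoothed least-absolute scaling in any dimension, the limiting proportion is exactly $(1+\sqrt{1-4\alpha})/2$ for $\alpha<2/9$. At $2/9$ it jumps from $2/3$ to $1/3$, and at $1/4$ it vanishes. On the line we determine the whole curve, which has infinitely many jumps. In the conditional model, the covariate transformation tolerates at least half as many replacements as least-absolute regression on the covariate differences. The guarantees hold at every stationary point, and global minimizers attain the curve.

## 1 Introduction

Errors in a dissimilarity table affect individual pairs, so the robustness of multidimensional scaling (MDS) is naturally measured in pairs. Heiser (1988) proposed least-absolute fitting to resist such errors. Conditional MDS fits latent coordinates together with a linear transformation of known covariates (Bui, 2024). Ling and Bui (2026) made it robust with the Fair loss, and Ling (2026) with the loss
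$$\rho_\varepsilon(r)=\sqrt{r^2+\varepsilon^2}-\varepsilon. \tag{1}$$
Ling points out that the bounded score of (1) does not by itself give a breakdown guarantee for the configuration.

The usual breakdown point (Donoho and Huber, 1983) says little here. Inflating just over half of the dissimilarities of one object makes the fit unbounded, and with $n$ objects this is a fraction of order $1/n$ of the data. Yet a map that has lost one object is still useful. We therefore ask how many objects stay together, and whether the covariate transformation survives the loss of the others.

For a contaminated fraction $\alpha<1/4$, put
$$\theta=\sqrt{1-4\alpha},\qquad \gamma(\alpha)=\frac12\Big(\theta+\frac1M\Big),\qquad M=\text{the largest odd integer}\le 1/\theta. \tag{2}$$
Without covariates, the surviving proportion is $\gamma(\alpha)$ in every dimension when $\alpha<2/9$, and on the line at every continuity point of $\gamma$. In every dimension, $2/9$ is the exact threshold for the survival of a majority. For the covariate transformation, we compare with the model that has no latent coordinates. Adding them reduces the number of tolerated replacements by at most a factor of two, and an example shows that a reduction can occur.

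Spence and Lewandowsky (1989) studied the outlier resistance of a different, median-based scaling procedure. Deng and Wang (2025) prove exact recovery for an alternating-projection method. That conclusion is stronger than boundedness, but it requires exactly Euclidean clean data and an outlier fraction below $1/1624$ in each row. For linear $L_1$ fitting, breakdown is governed by a known half-mass condition (He et al., 1990; Ellis and Morgenthaler, 1992), and Terbeck and Davies (1998) characterized the tolerable outlier patterns in two-way tables. We know of no earlier result on the surviving proportion for a stress criterion. The tools we borrow are the principle of virtual work from statics, the spatial median, and cycle inequalities for metrics (Deza and Laurent, 1997).

Section 2 derives one inequality from stationarity. Section 3 uses it to obtain the curve, and Section 4 treats the covariates. Section 5 states what remains open.

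## 2 Model and Virtual Displacements

Let $V\in\mathbb R^{n\times q}$ hold the covariates. A fit is $X=(U,B)\in\mathbb R^{n\times p}\times\mathbb R^{q\times q}$, with configuration $z_i=(u_i,B^\top v_i)$. For each of the $N=\binom n2$ pairs $k=(i,j)$, set
$$a_k=\|u_i-u_j\|,\qquad b_k=\|B^\top(v_i-v_j)\|,\qquad d_k=(a_k^2+b_k^2)^{1/2}.$$
The objective is $\sigma(X)=\sum_k\rho(d_k-\delta_k)$. Write $\bar b=N^{-1}\sum_kb_k$, which is zero when $q=0$.

**Assumption 2.1 (Design and loss).** All pairs have unit weight, $n\ge3$, and $V$ is centered with full column rank. The loss is even and convex, $\rho(0)=0$, and $|r|-\varepsilon\le\rho(r)\le|r|$ for some $\varepsilon>0$.

We assume this throughout. It covers (1), the absolute loss, and Huber's loss with unit slope. Subgradients of $\rho$ lie in $[-1,1]$, and global minimizers exist by coercivity modulo translation.

The clean dissimilarities are arbitrary nonnegative numbers with maximum $\delta_{\max}$. An *$m$-contamination* replaces at most $m$ of them by arbitrary nonnegative values. Put $K=2\delta_{\max}+\varepsilon$.

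### 2.1 Stationary points and surviving objects

Call $X$ *stationary* if there are $\psi_k\in\partial\rho(d_k-\delta_k)$ and vectors $e_k$, with $\|e_k\|\le1$ and $z_i-z_j=d_ke_k$, such that
$$\sum_k\psi_kh_k=0,\qquad h_k=\langle e_k,\dot z_i-\dot z_j\rangle, \tag{3}$$
for every displacement $\dot z_i=(\dot u_i,\dot B^\top v_i)$. Coincident points are allowed.

**Proposition 2.2 (Scope of stationarity).** Every local minimizer is stationary. For the loss (1), so is every accumulation point of the sL1-cSMACOF algorithm of Ling (2026).

*Proof.* The first claim follows from the Fermat, sum, and chain rules for generalized gradients (Clarke, 1983, Section 2.3). No convex hull is needed, because the possible products $\psi_ke_k$ form a segment if $d_k>0$ and a ball if $d_k=0$.

The first inner update $z^+$ of the algorithm solves
$$\sum_k\{(d_k-\delta_k)^2+\varepsilon^2\}^{-1/2}\,\langle z_i^+-z_j^+-\delta_ke_k,\ \dot z_i-\dot z_j\rangle=0$$
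for all displacements, with $e_k=0$ when $d_k=0$. Ling (2026, Theorem 3.3) proves that $z^+-z\to0$ along the outer iterations. Passing to a subsequence on which the $e_k$ also converge gives (3). ∎

Let $c(m)$ be the largest $c$ for which some $R<\infty$ has the following property: for every $m$-contamination and every stationary point, some $c$ objects have all mutual fitted distances at most $R$. Define $c^*(m)$ in the same way using only global minimizers. Then $c(m)\le c^*(m)$.

### 2.2 The displacement inequality

Put $g(t)=\min\{t,2-t\}=1-|1-t|$. We use the convention $0/0=0$.

**Lemma 2.3 (Displacement inequality).** Let $X$ be stationary for an $m$-contamination, and let $T>0$. If a displacement has $0\le h_k\le d_k/T$ for all $k$, then
$$\sum_kg(h_k)\le2m+NK/T. \tag{4}$$
If $f:\mathbb R^p\to\mathbb R^p$ is monotone and $1/T$-Lipschitz, then with $L=K+\bar b$,
$$\sum_kg(H_k)\le2m+NL/T,\qquad H_k=\frac{\langle u_i-u_j,f(u_i)-f(u_j)\rangle}{a_k}. \tag{5}$$

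*Proof.* On a replaced pair, $\psi_kh_k\ge-h_k\ge g(h_k)-2$. On a clean pair, convexity gives
$$\psi_k(d_k-\delta_k)\ge\rho(d_k-\delta_k)\ge d_k-\delta_k-\varepsilon .$$
Hence $(1-\psi_k)d_k\le K$, and $\psi_kh_k\ge h_k-K/T\ge g(h_k)-K/T$. Summing and using (3) proves (4).

For (5), take $\dot u_i=f(u_i)$ and $\dot B=0$. Then $0\le H_k\le a_k/T$ and $h_k=H_ka_k/d_k$. Therefore $0\le H_k-h_k\le(d_k-a_k)/T\le b_k/T$, and $g$ is $1$-Lipschitz. ∎

## 3 Surviving Objects and the Breakdown Curve

In this section $p\ge1$. When $8m<n^2$, write $D=\sqrt{n^2-8m}$.

### 3.1 Lower bounds

**Theorem 3.1 (Survival in every dimension).** Let $X$ be stationary for an $m$-contamination, and let $J\ge2$ be an integer. Some ball of radius at most $LJ^{2J}$ contains exactly $c$ latent points, where
$$\max\Big\{c(n-c),\ \frac{n^2-c^2}4\Big\}\le2m+\frac{4n^2}J. \tag{6}$$
For $J=17n^2$, we have $c\ge D$ if $m<n^2/8$, and $c\ge(n+D)/2$ if $m<n^2/9$.

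*Proof.* Translate the latent points so that $0$ minimizes $y\mapsto\sum_i\|u_i-y\|$. There are then vectors $s_i$ with $\|s_i\|\le1$, $u_i=\|u_i\|s_i$, and $\sum_is_i=0$.

One of the shells $LJ^{2l}<\|u\|\le LJ^{2l+2}$, $0\le l<J$, contains at most $n/J$ points. Fix it and put $T=LJ^{2l+1}$, so that $L/T\le1/J$. Let $I=\{i:\|u_i\|\le JT\}$, let $c=|I|$, and let $O$ be the complement of $I$. Let $\bar s$ be the mean of the $s_i$ over $I$, or $0$ if $I$ is empty.

Let $\Pi$ be the projection onto the closed unit ball. For $x\in\{0,\bar s\}$, use $f(u)=\Pi(x+u/T)$ and write $f_i=f(u_i)$. This map is monotone and $1/T$-Lipschitz, and $0\le H_k\le2$.

For $i\in O$ we have $x+u_i/T=r_if_i$, with $r_i\ge1$, $\|f_i\|=1$, and $\|f_i-s_i\|\le2/J$. Thus, for $i,j\in O$,
$$H_{ij}=\frac{(r_i+r_j)(1-\langle f_i,f_j\rangle)}{\|r_if_i-r_jf_j\|}\ge1-\langle f_i,f_j\rangle\ge1-\langle s_i,s_j\rangle-\frac4J. \tag{7}$$
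Now let $i\in O$, and let $j\in I$ lie outside the shell. Then $\|f_j-x\|\le1/J$, and $(u_i-u_j)/a_{ij}$ is within $2/J^2\le 1/J$ of $s_i$. Hence
$$\big|H_{ij}-(1-\langle s_i,x\rangle)\big|\le5/J. \tag{8}$$
At most $n^2/J$ pairs meet the shell.

First take $x=0$. Since $g\ge0$ on $[0,2]$, (8) gives
$$\sum_kg(H_k)\ge c(n-c)-n^2/J-5N/J.$$

Next take $x=\bar s$ and use the map $f/2$. Put $\tilde s_i=\bar s$ on $I$ and $\tilde s_i=s_i$ on $O$. These vectors sum to zero, so $\sum_{i,j}(1-\langle\tilde s_i,\tilde s_j\rangle)=n^2$. The terms with $i,j\in I$ total at most $c^2$, and the diagonal terms in $O$ vanish. The unordered pairs meeting $O$ therefore total at least $(n^2-c^2)/2$. By (7) and (8),
$$\sum_kg(H_k/2)=\tfrac12\sum_kH_k\ge(n^2-c^2)/4-n^2/J-5N/J.$$
Applying (5) to both sums proves (6).

For $J=17n^2$ the error term is below $1/4$. It can be dropped, because the other terms are multiples of $1/4$. So $|2c-n|\ge D$ and $c\ge D$. If $m<n^2/9$, then $D>n/3$, which excludes $c\le(n-D)/2$. ∎

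On the line, more displacements can be evaluated exactly, and a parity constraint appears.

**Theorem 3.2 (Survival on the line).** Let $p=1$ and $8m<n^2$, and let $M$ be the largest odd integer not exceeding $n/D$. At every stationary point for an $m$-contamination, some interval of length $2nNL$ contains at least $(D+n/M)/2$ latent points.

*Proof.* Put $T=2NL$. Sort the points and divide them into groups at the gaps longer than $T$. Each group has length at most $nT$. Let $\mathcal R$ be the set of cumulative group sizes, including $0$ and $n$.

For $r<r'$ in $\mathcal R$, there is a nondecreasing $1/T$-Lipschitz function equal to $-1$ on the first $r$ points, $0$ on the next $x=r'-r$, and $1$ on the rest. Since $g(0)=g(2)=0$ and $g(1)=1$, (5) gives $x(n-x)\le2m+1/2$. By integrality, $|x-n/2|\ge D/2$.

On the circle $\mathbb R/n\mathbb Z$, color $\mathcal R$ red and $\mathcal R+n/2$ blue. Points of different colors are at least $D/2$ apart. The maximal runs of one color alternate; let there be $M'$ of each color. The half-turn acts on the $2M'$ runs as a cyclic shift of order two, so it shifts them by $M'$. It also exchanges the colors, so $M'$ is odd.

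The $2M'$ arcs between consecutive runs have total length $\Sigma\ge M'D$. As $\Sigma\le n$, we get $M'\le M$. By symmetry, the blue runs span total length $(n-\Sigma)/2$. A blue run and its two neighboring arcs join consecutive red points, so their combined length is the size of a group. These $M'$ groups contain $(n+\Sigma)/2$ points in all. The largest contains at least $(n/M'+D)/2\ge(n/M+D)/2$. ∎

### 3.2 An extremal contamination

Fix an odd $M$ and even integers $n_0\ge n_1\ge0$ with $0<n'=M(n_0+n_1)<n$. Form groups $G_0,\dots,G_{2M-1}$, of size $n_0$ for even indices and $n_1$ for odd indices. Split each group into equal halves labeled $+$ and $-$. Call the other $n-n'$ objects *anchors*. Put $t_i=s$ on $G_s$ and $t_i=-1$ on the anchors.

Let $S$ consist of the non-anchor pairs with $|t_i-t_j|>M$, together with those that have $|t_i-t_j|=M$ and opposite labels. Let $S^c$ denote the other non-anchor pairs. There are $l$ pairs of groups at separation $2M-l$. Summing over odd and even $l$ gives
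$$|S|=n_0n_1\Big\{\frac{(M-1)^2}4+\frac M2\Big\}+(n_0^2+n_1^2)\frac{M^2-1}8=\frac{n'^2-(n_0-n_1)^2}8. \tag{9}$$
For $M=3$ and $n_1=0$ there are three equal groups, and $S$ consists of the $n'^2/9$ pairs joining the outer two.

**Lemma 3.3 (A metric inequality).** Every semimetric $d$ satisfies $\sum_{S^c}d_k\ge\sum_Sd_k$. Equality holds for $d_{ij}=|t_i-t_j|$.

*Proof.* Let $\bar d(E,F)$ be the mean distance between two nonempty sets. It satisfies the triangle inequality. We divide the pairs into classes and prove the inequality in each.

First take $E=G_s$ and $F=G_{s+M}$ with $s<M$, and consider the pairs inside $E\cup F$. If $n_1=0$, none lies in $S$. Otherwise,
$$\bar d(E^+,F^-)+\bar d(E^-,F^+)\le\bar d(E^+,F^+)+\bar d(E^-,F^-)+2\min\{\bar d(E^+,E^-),\bar d(F^+,F^-)\}.$$
Multiply by $n_0n_1/4$ and use $2n_0n_1\le n_0^2+n_1^2$. This proves the inequality for these pairs, with equality for $|t_i-t_j|$.

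Other pairs exist only if $M\ge3$. Their group indices are both even, both odd, or of mixed parity. The product of the group sizes is constant within each type. It therefore suffices to show, for each nonempty type, that
$$\sum_{s<s'}\operatorname{sgn}\{M-(s'-s)\}\,\bar d(G_s,G_{s'})\ge0, \tag{10}$$
where the sum runs over index pairs of that type.

Start uniformly among the indices used by the type, and walk on $\mathbb Z_{2M}$ with the four forward steps
$$x,\qquad M-1-x,\qquad y,\qquad M+1-y.$$
Here $x\in\{0,\dots,M-1\}$ and $y\in\{1,\dots,M\}$ are drawn independently. They are uniform over the even values for the first two types and over the odd values for the third. Discard steps of length zero. The walk is closed, and exactly one step wraps around to a smaller index. The $\bar d$-length of that step is at most the total $\bar d$-length of the others. For $|t_i-t_j|$ there is equality.

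Take expectations. Each step starts at a uniform index, independent of its length. Each length in $\{1,\dots,M-1\}$ of the relevant parity has the same expected multiplicity. A pair with $s'-s<M$ occurs only as a nonwrapping step, and a pair with $s'-s>M$ only as a wrapping step. A pair with $s'-s=M$ occurs equally often in both ways and cancels. This gives a positive multiple of (10). ∎

**Theorem 3.4 (Separation of global minimizers).** Replace $\delta_{ij}$ by $T|t_i-t_j|$ on $S$ and on the set $\mathcal A$ of pairs containing an anchor. For any covariates, every global minimizer has $d_{ij}\ge T-NK$ whenever $t_i\ne t_j$. Consequently, $c^*(m)\le\max\{n_0,n-n'\}$ for $m\ge|S|+n(n-n')$.

*Proof.* Put $d_k^\circ=T|t_i-t_j|$. By Assumption 2.1 and Lemma 3.3, every fit satisfies
$$\begin{aligned}\sigma(X)&\ge\sum_{S^c}d_k+\sum_S(d_k^\circ-d_k)+\sum_{\mathcal A}|d_k-\delta_k|-N(\delta_{\max}+\varepsilon)\\&\ge\sum_Sd_k^\circ+\sum_{\mathcal A}|d_k-\delta_k|-N(\delta_{\max}+\varepsilon).\end{aligned} \tag{11}$$
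The distances $d^\circ$ are realized on one latent axis with $B=0$. By the equality case of Lemma 3.3, this fit has objective at most $\sum_Sd_k^\circ+N\delta_{\max}$. Hence a global minimizer has $\sum_{\mathcal A}|d_k-\delta_k|\le NK$. The triangle inequality through an anchor gives the separation. Let $T\to\infty$. ∎

### 3.3 The limiting curve

**Theorem 3.5 (Breakdown curve).** Let $q=0$, $m=\lfloor\alpha N\rfloor$, and $n\to\infty$, with any clean dissimilarities. The following statements hold for both $c(m)/n$ and $c^*(m)/n$.

1. If $0<\alpha<2/9$, the limit is $(1+\sqrt{1-4\alpha})/2$ for every $p\ge1$.
2. If $2/9<\alpha<1/4$ and $1/\theta$ is not an odd integer, all limit points lie in $[\theta,\gamma(\alpha)]$. For $p=1$, the limit is $\gamma(\alpha)$.
3. If $\alpha\ge1/4$, the limit is $0$ for every $p\ge1$.

*Proof.* Here $L=K$ does not depend on the contamination, and $D/n\to\theta$ when $\alpha<1/4$. Theorems 3.1 and 3.2 give the lower bounds.

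For the upper bounds in the first two cases, take $M$ from (2) and any $\theta'\in(\theta,1/M]$. Let $n_0$ and $n_1$ be the largest even integers not exceeding $(n-1)(1/M\pm\theta')/2$. There are between $1$ and $4M+1$ anchors. By (9), Theorem 3.4 uses $(1-\theta'^2)n^2/8+O(n)$ replacements, which is at most $m$ for large $n$. Thus $\limsup c^*(m)/n\le(1/M+\theta')/2$. Let $\theta'\downarrow\theta$.

In the third case, use $\theta'=1/M$ with $M$ odd and arbitrarily large. ∎

The jumps of $\gamma$ occur at $\alpha=(1-M^{-2})/4$ for odd $M\ge3$ and accumulate at $1/4$. The first three are as follows.

| Contaminated fraction | Limit from the left | Limit from the right |
|---|---|---|
| $2/9$ | $2/3$ | $1/3$ |
| $6/25$ | $4/15$ | $1/5$ |
| $12/49$ | $6/35$ | $1/7$ |

The first row and the last column are exact in every dimension. For $\alpha<2/9$, a fixed $J$ in (6) retains any prescribed proportion below $\gamma(\alpha)$. The radius is then a multiple of $K$ that depends on neither $n$ nor $p$.

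## 4 Breakdown of the Covariate Transformation

Let $q\ge1$ and $p\ge0$. Minimizing over sets $E$ of pairs, define
$$\kappa_\ell=\min_{\beta\ne0,\ |E|=\ell}\Big\{1-\frac{2\sum_{k\in E}|\beta^\top(v_i-v_j)|}{\sum_k|\beta^\top(v_i-v_j)|}\Big\},\qquad\mu=\max\{\ell:\kappa_\ell>0\}.$$
Thus $\mu$ is the half-mass index of $L_1$ regression on the covariate differences. For independent Gaussian covariates with fixed $q$, the law of large numbers gives $\mu/N\to\Pr\{|\mathcal N(0,1)|>\sqrt{2\log2}\}\approx0.239$. This is the constant of Dwork et al. (2007).

A Euclidean norm is an average of absolute linear forms. Hence $\sum_{k\notin E}b_k-\sum_{k\in E}b_k\ge\kappa_\ell N\bar b$ for every $B$ and $|E|=\ell$. Suppose that $B\ne0$ and $\ell\le\mu$, and let $T$ be the $(\ell+1)$th largest $b_k$. Taking $E$ to be the $\ell$ largest gives
$$T\ge\bar b/2,\qquad\sum_kg(b_k/T)\ge2\ell+\kappa_\ell N\bar b/T. \tag{12}$$
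When $p=0$, (4) with $h_k=b_k/T$ now shows that $\mu$ replacements leave $B$ bounded. When $p\ge1$, dilating $B$ gives only $h_k=b_k^2/(Td_k)$. Latent separation can thus remove the influence of clean pairs on $B$, and both blocks must be displaced together.

### 4.1 A joint displacement

Define $\varphi(u)=2u/(1+\sqrt{1+4\|u\|^2})$. It is the gradient of a convex coercive radial function, and so it is monotone.

**Lemma 4.1 (Pairwise bound).** The map $\varphi$ is $1$-Lipschitz. For $u,u'\in\mathbb R^p$ and $b\ge0$, put
$$\omega=\langle\varphi(u),\varphi(u')\rangle,\qquad H=\frac{b^2+\langle u-u',\varphi(u)-\varphi(u')\rangle}{\sqrt{b^2+\|u-u'\|^2}}.$$
Then $2g(H/2)\ge g(b)-\omega$.

*Proof.* Write $u=\lambda\varphi(u)$, where $\lambda\ge1$ and $\|\varphi(u)\|^2=1-1/\lambda$. Define $\lambda'$ likewise. Put
$$\Lambda=\lambda+\lambda',\qquad a=\|u-u'\|,\qquad d=\sqrt{a^2+b^2},\qquad\chi=\|\varphi(u)-\varphi(u')\|\le2,$$
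and let $Q\ge0$ be the inner product in $H$. Expansion gives
$$Q=\Lambda(1-\omega)-2,\qquad a^2=\Lambda^2-\Lambda-2\lambda\lambda'(1+\omega)=\lambda\lambda'\chi^2+(\lambda-\lambda')^2. \tag{13}$$
In particular, $\chi\le a$. The inequalities $\|\varphi(u)\pm\varphi(u')\|^2\ge0$ give
$$2\lambda\lambda'(1-|\omega|)\ge\Lambda. \tag{14}$$
Since $2g(H/2)=\min\{H,4-H\}$, it suffices to prove
$$\min\{b,1\}-\omega\le H\le\max\{b,1\}+2+\omega.$$
If $a=0$, then $H=b$ and $\omega\ge0$, so both bounds hold. Assume $a>0$.

For the lower bound we may take $b\le1$, because $H=d-(a^2-Q)/d$ increases with $b$. Put $x=1-\max\{\omega,0\}$ and $Q'=\Lambda x-2\ge0$. By (13) and (14), $a^2\le\Lambda^2-2\Lambda/x$. Hence $d\le\Lambda$ and $x^2a^2\le Q'(Q'+2)$, so
$$(b^2+Q')^2\ge b^2\{b^2+Q'(Q'+2)\}\ge x^2b^2d^2.$$
As $Q=Q'+\Lambda\max\{-\omega,0\}$, we obtain $H\ge xb+\max\{-\omega,0\}\ge b-\omega$.

For the upper bound, (14) and (13) give $1+\omega\ge(\lambda\lambda')^{-1/2}\ge\chi/d$. Since $Q\le a\chi$,
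$$H-1-\omega\le\{b^2+(a-1)\chi\}/d.$$
The right side is affine in $\chi\in[0,2]$. At $\chi=0$ it is at most $b$. At $\chi=2$ it is at most $2$ if $b^2\le2$. If $b^2>2$, Cauchy–Schwarz bounds it by $\{(b-2/b)^2+4\}^{1/2}\le b+1$. ∎

**Theorem 4.2 (Covariate breakdown within a factor of two).** Let $p\ge0$. If $2m\le\mu$, every stationary point for an $m$-contamination satisfies
$$\bar b\le K/\kappa_{2m}.$$
With $\mu+2$ replacements, $B$ can be made unbounded over stationary points, and over global minimizers when $p=0$.

*Proof.* Assume $B\ne0$, and take $T$ as in (12) with $\ell=2m$. Translate the latent points so that $\sum_i\varphi(u_i/T)=0$. Such a translation is found by minimizing the sum of the potentials of $\varphi$. The products $\omega_k=\langle\varphi(u_i/T),\varphi(u_j/T)\rangle$ then satisfy $\sum_k\omega_k\le0$.

Use $\dot u_i=\varphi(u_i/T)/2$ and $\dot B=B/(2T)$. Then $0\le h_k\le d_k/(2T)$, and Lemma 4.1 gives $2g(h_k)\ge g(b_k/T)-\omega_k$. By (12) and (4),
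$$4m+\kappa_{2m}N\bar b/T\le\sum_kg(b_k/T)\le2\sum_kg(h_k)\le4m+NK/T.$$
This proves the bound. It controls $B$, since $\bar b$ is a norm of $B$.

For the converse, the definition of $\mu$ gives a $\beta$ and a set $E$ of $\mu+2$ pairs carrying strictly more than half of $\sum_ky_k$, where $y_k=|\beta^\top(v_i-v_j)|$. Replace $\delta_k$ by $Ty_k$ on $E$, and fix $U=0$. The matrix with first column $T\beta$ and other columns zero has objective $T\sum_{k\notin E}y_k+O(1)$. Bounded matrices have objective $T\sum_{k\in E}y_k+O(1)$. So the minimizers for $p=0$ diverge as $T\to\infty$. Padding their vectors $e_k$ with zeros shows that they are stationary for every $p$. ∎

**Corollary 4.3 (The conditional curve).** Let $p\ge1$, $0<\alpha<2/9$, and $m=\lfloor\alpha N\rfloor$. If $2m\le\mu$ for all large $n$, then $c(m)/n$ and $c^*(m)/n$ tend to $(1+\sqrt{1-4\alpha})/2$.

*Proof.* Theorem 4.2 bounds $L$ and all $b_k$ uniformly over contaminations, so Theorem 3.1 gives the lower bound. The upper bound in Theorem 3.5 used only Theorem 3.4, which allows covariates. ∎

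For Gaussian covariates, $B$ therefore stays bounded under $11.9\%$ contamination in any latent dimension. The latent block can be made unbounded with about $n/2$ pairs.

### 4.2 The cost of latent coordinates

Designs with strong leverage can have $\mu=o(n^2)$. For these, the factor of two can be replaced by $1+o(1)$.

**Proposition 4.4 (First-order exactness).** There is an absolute constant $C$ such that $B$ stays bounded over all stationary points for $m$-contaminations whenever $m\le\mu-C\mu^2/n^2$.

*Proof.* Fix $n$ and $m\le\mu$, and suppose that $\bar b\to\infty$ along a sequence of such points. Take $T$ as in (12) with $\ell=\mu$, and measure all lengths in units of $T$. Then $K\to0$, at most $\mu$ pairs have $b_k>1$, and $\sum_kg(b_k)\ge2\mu+\kappa_\mu$.

We first bound the latent spread. Put $\eta=\sqrt K$, and translate so that the vectors $f_i=\Pi(u_i/\eta)$ sum to zero. This is possible because $\Pi$ is also the gradient of a convex coercive function. Write
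$$\tau_i=(\|u_i\|-\eta)_+,\qquad\nu_i=\tau_i/(2+\tau_i),\qquad\omega_k=\langle f_i,f_j\rangle.$$
Since $u_i=(\eta+\tau_i)f_i$, we have $\langle u_i-u_j,f_i-f_j\rangle\ge(\tau_i+\tau_j)(1-\omega_k)$. If $b_k\le1$ and $\eta\le1/2$, then $d_k\le2+\tau_i+\tau_j$.

The displacement $\dot u_i=f_i/2$, $\dot B=0$ has $0\le h_k\le\min\{1,d_k/\eta\}$. On all but $\mu$ pairs it has $h_k\ge(1-\omega_k)(\nu_i+\nu_j)/4$. These lower bounds are each at most $1$, and their sum over all pairs is $n\sum_i\nu_i/4$. Thus (4) gives $n\sum_i\nu_i/4\le3\mu+o(1)$, and
$$\sum_i\min\{1,\|u_i\|\}\le3\sum_i\nu_i+n\eta\le36\mu/n+o(1). \tag{15}$$

Now let $\phi(u)=\varphi(u/2)$, and use $\dot u_i=\phi(u_i)$ and $\dot B=B$, so that $0\le h_k\le d_k$. The map $\phi$ is odd, and it and its first two derivatives are bounded independently of $p$. Hence, for an absolute $C_0$,
$$\|\phi(u)-\phi(u')-\phi(u-u')\|\le C_0\min\{1,\|u\|\}\min\{1,\|u'\|\}. \tag{16}$$
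For a pair with $d>0$, replacing $\phi(u_i)-\phi(u_j)$ by $\phi(u_i-u_j)$ changes $h$ to $h^\circ=(b^2+w-1)/d$, where $w=\sqrt{1+a^2}$. We have
$$h^\circ-1=(b-1)\,\frac{(b+1)(w+d-1)}{d(w+d)}.$$
The fraction lies in $[0,1]$, because its denominator exceeds its numerator by
$$(d-b)(w+d-1)-(w-1)\ge(d-b)d-a^2/2\ge0.$$
So $g(h^\circ)\ge g(b)$. Pairs with $d=0$ have $h=b=0$. Combining (4), (15), and (16) and passing to the limit gives
$$2m\ge2\mu+\kappa_\mu-\tfrac12C_0(36\mu/n)^2.$$
Take $C=324C_0$. ∎

Some correction is necessary, even for global minimizers.

**Proposition 4.5 (A latent coordinate can lower the threshold).** Let $n=24l+2$, and let the single covariate take the values $\pm1/2$ equally often. Then $\mu/N\to1/4$ as $l\to\infty$. For $p=1$, a fraction $35/144+o(1)$ of replacements makes $B$ diverge at all global minimizers.

*Proof.* Exactly $n^2/4$ covariate differences are nonzero, and they have equal magnitude. So $\mu=\lceil n^2/8\rceil-1$.

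Use Section 3.2 with $M=3$, $n_0=6l$, $n_1=2l$, and two anchors. Choose the groups so that the objects with covariate $+1/2$ are $G_0$, $G_2$, and one anchor. Contaminate as in Theorem 3.4, but give the two anchors dissimilarity $\sqrt T$. By (9), this uses $70l^2+O(l)$ of the $288l^2+O(l)$ pairs.

The fit $u_i=Tt_i$, $B=\sqrt T$ matches the dissimilarity between the anchors. All its other distances are within $1/2$ of $d_k^\circ$. By (11), global minimizers therefore fit all pairs in $\mathcal A$ within $O(1)$ as $T\to\infty$.

Suppose that $B$ stayed bounded along a subsequence. Both anchors would lie at latent distance $T+O(1)$ from an object of $G_0$. On a line, their mutual distance would be $O(1)$ or $2T+O(1)$. This contradicts its value $\sqrt T+O(1)$. ∎

## 5 Discussion

Two gaps remain. For $p\ge2$ and $2/9<\alpha<1/4$, our bounds on the surviving proportion differ, by less than $1/15$. We have not proved that the line is extremal in that range. For the covariate transformation, the worst-case proportion of $\mu$ that is tolerated lies asymptotically between $1/2$ and $35/36$, and we have not determined it.

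If $B$ is restricted to a compact set containing $0$, Theorem 3.5 holds for global minimizers with any covariates. The reason is that the lower bounds of Section 3 displace only $U$, and the comparison fit has $B=0$.

The results concern unbounded error under worst-case replacement, with complete and equally weighted data. The radius in Theorem 3.1 is large and does not certify accurate recovery. Random contamination, which Ling (2026) uses in experiments, may be tolerated at higher rates.

## 6 Conclusion

Smoothed least-absolute scaling loses objects gradually until two ninths of the dissimilarities are corrupted. At that level, the guaranteed surviving proportion falls from two thirds to one third in every dimension. In the conditional model, the covariate transformation keeps at least half of its regression breakdown point. The guarantees require only stationarity, so they apply to every accumulation point of sL1-cSMACOF from any start.
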